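# THE VC DIMENSION OF WEIGHT AVERAGING FOR TYPICAL SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-sensitive Weight Averaging (TWA) predicts with a convex combination of $K$ network snapshots. Its generalization bounds depend on the VC dimension $v_e$ of their convex hull, which has not been evaluated. Averaging the weights of nearby snapshots resembles averaging their outputs, so one expects $v_e=O(K)$. We show that this is false for typical weights. For ReLU networks of large width $w$, depth $6\le L\le w^{1/300}$ and input dimension at least $2w$, the typical value is $v_e=\Theta(KL\log w)$ for all $2\le K\le w^2L$, **however close the snapshots are**. No choice of snapshots gives a larger order. The result holds at Gaussian initialization and, at moderate inverse temperature, after Langevin-type training of any duration. For small $K$, the hull shatters this many inputs on which all snapshots agree. The main step shows that one Gaussian network contains every small ReLU circuit, to exponential accuracy, as its directional derivative at some input.

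## 1 INTRODUCTION

Weight averaging combines several networks at the inference cost of one (Izmailov et al., 2018; Cha et al., 2021; Wortsman et al., 2022). TWA (Anonymous) makes the averaging coefficients a learned function of time. This turns the convex hull of the snapshots into a hypothesis class, and its VC dimension $v_e$ enters all three theorems of the TWA paper. How large is $v_e$?

Two features of TWA suggest that it is about $K$. The snapshots come from a short stretch of training, and the coefficients are fitted by averaging outputs, a class of VC dimension at most $K$. Hand-built networks can store many bits in one parameter, but they say little about snapshots that nobody designed. A useful answer should therefore meet three requirements: **1) Typical weights**, **2) Nearby snapshots**, and **3) Matching bounds**.

The closest results are due to Bartlett et al. (2019), who nearly determine the VC dimension of ReLU networks, and Zhang (2026), who studies networks with weights in a low-dimensional affine subspace. Both obtain high expressivity by designing the weights. In our setting the weights and the subspace are given, and only the inputs and averaging coefficients can be chosen.

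We make three contributions:

- We determine $v_e$ up to absolute constants for typical snapshots at any distance (Theorem 1), and transfer the result to noisy training (Corollary 1).
- We separate weight averaging from the output-averaging proxy. The first can realize every labeling of a set on which the second realizes only one (Theorem 2).
- We show that the input alone can program a Gaussian network to compute any small deep circuit locally (Lemma 5).

## 2 RELATED WORK

**Weight Averaging.** Izmailov et al. (2018) relate weight averages to ensembles by a Taylor expansion, an argument developed by Wortsman et al. (2022) and Ramé et al. (2022). It requires smoothness in the weights. Our inputs lie near points where many ReLUs change state together. Kim et al. (2025) use the small number of merging coefficients to obtain non-vacuous generalization certificates. These depend on the data and do not determine $v_e$.

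**VC Dimension.** For $W$ weights and depth $L$, Bartlett et al. (2019) prove an upper bound $O(WL\log W)$ and construct networks attaining $\Omega(WL\log(W/L))$. Our upper bound is their argument applied to $K$ variables; the new part is the lower bound. Zhang (2026) obtains sharp approximation rates by optimizing over both the architecture and the affine subspace. Near given generic weights, Grigsby & Lindsey (2024) bound a local pseudodimension from below by a Jacobian rank. Such a rank is at most $K-1$ on a hull. Their notion uses one shattered set for all neighbourhoods, whereas our set may depend on the snapshots.

**Computation in Random Networks.** Pruning a random network can approximate any smaller one (Malach et al., 2020). Pensia et al. (2020) prove this efficiently through random subset sum (Lueker, 1998), an idea we also use. Adversarial reprogramming changes only the input (Elsayed et al., 2019), and Englert & Lazić (2022) prove that it works for two-layer random networks on Bernoulli data. We also borrow sign symmetrization (Hanin & Nica, 2020), restricted isometry (Candès & Tao, 2005), second moments over nearly disjoint subsets (Becchetti et al., 2022), polynomial designs (Nisan & Wigderson, 1994), and sawtooth composition (Telgarsky, 2016).

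## 3 THE CAPACITY OF THE SNAPSHOT HULL

We consider fully connected networks without biases, with input dimension $d$ and $L$ hidden layers of width $w$. For $\theta=(W_1,\dots,W_{L+1})$ and $\sigma(z)=\max(z,0)$, set

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x,\theta)=z_{L+1}\in\mathbb R.$$

Given snapshots $\theta_{1:K}$ with convex hull $\mathrm{CH}(\theta_{1:K})$, define

$$v_e=\mathrm{VCdim}\big\{x\mapsto \mathbf 1[f(x,\theta)>0]:\ \theta\in\mathrm{CH}(\theta_{1:K})\big\}.$$

Let $\gamma$ be the law under which all weights are independent $\mathcal N(0,2/w)$. Throughout, we assume

$$w\ge w_0,\qquad d\ge 2w,\qquad 6\le L\le w^{1/300},\tag{1}$$

where $w_0$ is a sufficiently large absolute constant.

### 3.1 Typical Snapshots Have Maximal Capacity

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ and a Borel set $\mathcal G$ of weights, invariant under positive scaling, with $\gamma(\mathcal G)\ge 1-\exp(-w^{1/20})$, such that the following hold for every $K\ge2$.*

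*(a) All snapshots satisfy $v_e\le c_2KL\log w$.*

*(b) For every $\theta_1\in\mathcal G$, Lebesgue-almost every $(\Delta_2,\dots,\Delta_K)$, and every $\varepsilon>0$, the snapshots $\theta_1$ and $\theta_k=\theta_1+\varepsilon\Delta_k$ satisfy*

$$v_e\ge c_1\min\{K,w^2L\}\,L\log w.$$

Only one snapshot has to be typical. The others need only be in general position.

### 3.2 Output Averaging as a Proxy

The proxy predicts with the sign of $\sum_k\mu_kf(x,\theta_k)$ for coefficients $\mu$ in the simplex. This is a halfspace in $K$ fixed features, so its VC dimension is at most $K$. The extra capacity of weight averaging can be entirely absent from these predictions.

**Theorem 2.** *Let $\theta_1\in\mathcal G$ and $2\le K\le w^{1/100}$. For almost every $(\Delta_2,\dots,\Delta_K)$ and all sufficiently small $\varepsilon>0$, the hull of the snapshots in Theorem 1(b) shatters a set of at least $c_1KL\log w$ inputs on which every snapshot has negative output.*

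### 3.3 Outline of the Analysis

At an input where several neurons vanish, the directional derivative of the network is a ReLU circuit on those neurons. Its weights are sums over paths through the active neurons.

We first find an input at which about $w^{3/5}$ designated neurons per layer can be switched on or off independently. Choosing the switches is a random subset-sum problem, and solving it lets us prescribe the circuit. We prescribe a circuit that reads $\Omega(L\log w)$ bits from each of several linear functionals of the weight perturbation. Finally, we find enough copies of it with linearly independent functionals. The construction concerns derivatives, so it works for every $\varepsilon$. Appendix B contains the proofs.

## 4 CONSEQUENCES FOR TWA

### 4.1 Trained Snapshots

**Corollary 1.** *Let $2\le K\le w^2L$, and let random snapshots $\theta_{1:K}$ have a joint density. Let $Q$ be the law of $\theta_1$, and let $\gamma'$ be any positive rescaling of $\gamma$. Then $c_1KL\log w\le v_e\le c_2KL\log w$ with probability at least*

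$$1-w^{-1/20}\big(\mathrm{KL}(Q\|\gamma')+\log2\big).$$

*Proof.* Data processing gives $\mathrm{KL}(Q\|\gamma')\ge w^{1/20}Q(\mathcal G^c)-\log2$. The tuples with $\theta_1\in\mathcal G$ that violate the lower bound form a Lebesgue-null set, by Theorem 1 and Fubini's theorem. This set is measurable because a bound on $v_e$ is a semialgebraic condition. □

**Langevin-type training.** Consider a time-homogeneous Markov process started from $\gamma$, with a stationary law proportional to $e^{-\beta\mathcal L}d\gamma$ for a loss $\mathcal L\ge0$. Harel et al. (2025) prove that its law $Q$ at any time satisfies $\mathrm{KL}(Q\|\gamma)\le\beta\,\mathbb E_\gamma\mathcal L$. Suppose the transitions have densities and $\beta\,\mathbb E_\gamma\mathcal L=o(w^{1/20})$. Then snapshots at any $K$ fixed distinct times have $v_e=\Theta(KL\log w)$ with probability $1-o(1)$.

**Small updates with noise.** Let $\theta_1=\theta_0+\Xi+\rho\theta'$, where $\theta_0,\theta'\sim\gamma$, the update $\Xi$ is arbitrary, and $\theta'$ is independent of $(\theta_0,\Xi)$. Let $\gamma'$ be the law of $\theta_0+\rho\theta'$. Convexity gives $\mathrm{KL}(Q\|\gamma')\le w\,\mathbb E\|\Xi\|_2^2/(4\rho^2)$. At the lazy-training scale $\mathbb E\|\Xi\|_2^2=O(1/w)$, adding independent noise of relative size $\rho=w^{-1/50}$ to each snapshot therefore suffices.

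### 4.2 Distance and Number of Snapshots

**How Close?** Contracting a typical hull toward $\theta_1$ never lowers the order of $v_e$. Proximity of the snapshots can improve the covering term in Theorem 2 of the TWA paper, but it does not improve the order of $v_e$.

**How Many?** Capacity grows at a rate of $\Theta(L\log w)$ per snapshot up to $K=w^2L$. If $d\le wL$, the network has at most $2w^2L$ weights, and the proof of Theorem 1(a) bounds the VC dimension of the whole architecture by $O(w^2L^2\log w)$. Theorem 1(b) is then tight for every $K$. In particular, every ball around a typical initialization has the VC dimension of the whole architecture, up to a constant factor.

## 5 CONCLUSION

The hull of $K$ typical snapshots has VC dimension $\Theta(KL\log w)$, while their output averages have VC dimension at most $K$. The gap needs neither designed weights nor distant snapshots.

**Limitations.** VC dimension is a worst case over inputs. Our shattered inputs depend on the weights and have very small margins, so the results do not predict overfitting on natural data. The constant $w_0$ is very large and the exponents are not optimized. We do not treat the convolutions and BatchNorm layers used in the TWA experiments, or training beyond the divergence budget of Corollary 1.

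## REFERENCES

Anonymous. Time-sensitive weight averaging for practical temporal domain generalization. Manuscript under double-blind review.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

L. Becchetti et al. On the multidimensional random subset sum problem. arXiv preprint, 2022.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

J. Cha et al. SWAD: Domain generalization by seeking flat minima. *NeurIPS*, 2021.

G. Elsayed, I. Goodfellow, and J. Sohl-Dickstein. Adversarial reprogramming of neural networks. *ICLR*, 2019.

M. Englert and R. Lazić. Adversarial reprogramming revisited. *NeurIPS*, 2022.

J. E. Grigsby and K. Lindsey. On functional dimension and persistent pseudodimension. arXiv:2410.17191, 2024.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*, 2020.

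I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

P. Izmailov et al. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

T. Kim et al. Model merging is secretly certifiable: Non-vacuous generalisation bounds for low-shot learning. arXiv:2505.15798, 2025.

G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 1998.

E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.

A. Pensia et al. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

A. Ramé et al. Diverse weight averaging for out-of-distribution generalization. *NeurIPS*, 2022.

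M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. *ICML*, 2022.

S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

## A APPENDIX

Sec. B.1 fixes notation. In Sec. B.2, Lemmas 1–5 find arbitrary circuits in a Gaussian network, and Lemmas 6–8 turn them into shattered sets. Secs. B.3 and B.4 prove the theorems.

## B THEORETICAL ANALYSIS

### B.1 Definitions and Assumptions

Assume (1), and put

$$n=\lfloor w^{1/100}\rfloor,\qquad m=\lceil w^{3/5}\rceil .$$

Then $L^3\le n$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Unmarked norms are Euclidean for vectors and Frobenius for matrices.

#### B.1.1 Circuits

Neuron $j$ lies in layer $\ell(j)$. We count the output as a neuron $o$ in layer $L+1$.

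A **circuit** on a set $N\ni o$ of neurons is a matrix $A\in\mathbb R^{N\times N}$ with $A_{ji}=0$ unless $\ell(i)<\ell(j)$. For a **drive** $a\in\mathbb R^N$, the equation $y=a+A\sigma(y)$ has a unique solution, computed layer by layer. We write $g_A(a)=y_o$. For a positive diagonal matrix $\Lambda$, homogeneity of $\sigma$ gives

$$g_A(\Lambda a)=\Lambda_{oo}\,g_{\Lambda^{-1}A\Lambda}(a).\tag{2}$$

A **frame** is a set of at most $n$ neurons that contains $o$ and has no two members in consecutive layers.

#### B.1.2 Local Quantities

Fix $\theta$ and an input $x$ with $f(x,\theta)=0$. Let $N=N(x)$ be the set of neurons with zero pre-activation. The **gates** are $D_l=\mathrm{diag}\,\mathbf 1[z_l(x)>0]$. The **local circuit** $C$ on $N$ has entries

$$C_{ji}=\big(W_{\ell(j)}D_{\ell(j)-1}\cdots D_{\ell(i)+1}W_{\ell(i)+1}\big)_{ji},\qquad \ell(i)<\ell(j).$$

For $u\in\mathbb R^w$ and a weight direction $\Delta=(\Delta^{(1)},\dots,\Delta^{(L+1)})$, consider

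$$a_1=u+\Delta^{(1)}x,\qquad a_{l+1}=W_{l+1}D_la_l+\Delta^{(l+1)}h_l(x).\tag{3}$$

The coordinates of this recursion in $N$ are linear in $(u,\Delta)$. Write them as $\Gamma u+\Psi_x(\Delta)$. The matrices $C$ and $\Gamma$ depend on $x$ only through the signs of the neurons.

We say that $x$ **realizes** a circuit $A$ on $N$ with error $\eta$ if:

- $N(x)=N$, and $\Gamma W_1$ maps onto $\mathbb R^N$;
- $\operatorname{tr}D_l\ge w/3$ in every hidden layer;
- $\Lambda^{-1}C\Lambda$ is entrywise within $\eta$ of $A$ for some positive diagonal $\Lambda$.

#### B.1.3 Typical Weights

Let $\mathcal G$ consist of the weights with the following properties.

- **(G1)** $W_1$ has rank $w$. For all diagonal $0/1$ matrices $D_l$ of trace at least $w/3$, the product $D_LW_L\cdots D_1W_1$ has rank at least $w/3$.
- **(G2)** Every circuit on every frame, with entries in $[-n,n]$, is realized by some input with error $e^{-n}$.

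This set is semialgebraic, hence Borel. It is invariant under positive scaling, which can be absorbed into $\Lambda$.

We repeatedly use the fact that a matrix depending polynomially on parameters attains its maximal rank almost everywhere. For example, (G1) holds almost everywhere: for fixed gates, some choice of weights routes $\lceil w/3\rceil$ input coordinates along disjoint active paths.

### B.2 Lemmas

We begin with the behaviour of the network near an input where neurons vanish.

**Lemma 1.** *Let $f(x,\theta)=0$ and $N=N(x)$.*

*(a) For fixed $\xi$ and $\Delta$,*

$$\lim_{\delta\downarrow0}\delta^{-1}f(x+\delta\xi,\theta+\delta\Delta)=g_C\big(\Gamma W_1\xi+\Psi_x(\Delta)\big).$$

*(b) Suppose $\Gamma W_1$ is onto. Let $N'\ni o$ and $I$ be disjoint subsets of $N$. There is an input at which $N'$ vanishes, $I$ is positive, the rest of $N$ is negative, and all other neurons keep their signs. At that input, the new matrix $\Gamma'W_1$ is onto $\mathbb R^{N'}$.*

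*Proof.* The one-sided derivatives satisfy $\dot z_1=W_1\xi+\Delta^{(1)}x$ and

$$\dot z_{l+1}=W_{l+1}\Big(D_l\dot z_l+\sum_{i\in N,\ \ell(i)=l}\sigma(\dot z_i)\mathbf e_i\Big)+\Delta^{(l+1)}h_l(x).$$

Unrolling gives $\dot z_N=\Gamma W_1\xi+\Psi_x(\Delta)+C\sigma(\dot z_N)$, which proves (a).

For $\Delta=0$ and small $\xi$, neurons outside $N$ keep their signs, and the same recursion holds exactly for the increments. Thus $y=z_N(x+\xi)$ solves

$$y=\Gamma W_1\xi+C\sigma(y).\tag{4}$$

Choose a small $y$ with the required signs, and solve (4) for a small $\xi$. Let $D_I$ be the coordinate projection onto $I$. Opening the gates in $I$ makes $\Gamma'$ the rows $N'$ of $(\mathrm{Id}-CD_I)^{-1}\Gamma$. The inverse exists because $C$ is strictly triangular, so $\Gamma'W_1$ is onto. □

Next we show that exponentially small errors in a circuit are harmless.

**Lemma 2.** *Let $A$ be a circuit on a frame with entries in $[-n,n]$, and let the circuit $A'$ be entrywise within $3e^{-n}$ of $A$. If $\|a\|_\infty\le2n$, then $|g_A(a)-g_{A'}(a)|\le e^{-n/2}$.*

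*Proof.* Starting from $a$, the iteration $y\mapsto a+A\sigma(y)$ reaches its solution in $L$ steps, and likewise for $A'$. Both matrices have absolute row sums at most $2n^2$. After $t$ steps, both iterates have sup norm at most $2n(3n^2)^t$. Their distance $d_t$ satisfies

$$d_{t+1}\le2n^2d_t+6n^2(3n^2)^te^{-n}.$$

Hence $d_L\le2L(3n^2)^Le^{-n}\le e^{-n/2}$. □

The following subset-sum estimate will be used to choose switches. Its targets can be much larger than $\sqrt m$, because the switches must cancel the contribution of a whole layer.

**Lemma 3.** *Let $1\le p,q\le n$, and let $\alpha_i\in\mathbb R^p$ and $\beta_i\in\mathbb R^q$, $i\le m$, be independent standard Gaussian vectors. Fix $M\in\mathbb R^{p\times q}$ with $\|M\|\le2n^4\sqrt w$. With probability at least $1-\exp(-w^{2/5})$, some $I\subseteq\{1,\dots,m\}$ satisfies*

$$\Big\|M-\sum_{i\in I}\alpha_i\beta_i^\top\Big\|\le e^{-2n}.$$

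*Proof.* **Coarse stage.** Scan the first $\lfloor m/2\rfloor$ pairs, writing $M$ for the current residual. Stop once $\|M\|\le128n^2$.

For a fresh $X=\alpha\beta^\top$, the variable $\langle X,M\rangle/\|M\|$ is symmetric, with variance $1$ and fourth moment at most $9$. This follows from the singular value decomposition of $M$. By Paley–Zygmund, it exceeds $1/2$ with probability at least $1/32$. By Markov's inequality, $\Pr(\|X\|^2>64n^2)\le1/64$. Before we stop, each pair therefore has conditional probability at least $1/64$ of satisfying

$$\|M-X\|^2\le\|M\|^2-\|M\|+64n^2\le(\|M\|-1/4)^2.$$

Accept each such pair and subtract it from $M$. At most $8n^4\sqrt w\le 8w^{0.54}$ acceptances are needed. By a Chernoff bound, this stage fails with probability at most $e^{-cm}$.

**Fine stage.** Fix the residual $M$, now of norm at most $128n^2$. Take a prime $s\in[n^8,2n^8]$, and index a batch of $s^2$ unused pairs by $\mathbb F_s^2$. For each polynomial $\pi$ over $\mathbb F_s$ of degree less than $n^3$, let $I_\pi$ be its graph. These $s^{n^3}$ sets have size $s$, and any two share fewer than $n^3$ elements.

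Put $\Sigma_\pi=\sum_{i\in I_\pi}\alpha_i\alpha_i^\top$. Call $\pi$ *regular* if $\|\Sigma_\pi/s-\mathrm{Id}\|\le1/2$ and $\|\alpha_i\|\le n$ for all $i\in I_\pi$. We have $\mathbb E\|\Sigma_\pi/s-\mathrm{Id}\|^2=p(p+1)/s$ and $\Pr(\|\alpha_i\|>n)\le e^{-cn^2}$. So each $\pi$ is regular with probability at least $3/4$. With probability at least $1/2$, at least half of them are regular. Condition on such vectors $\alpha_i$.

For regular $\pi$, the matrix $Y_\pi=\Sigma_\pi^{-1/2}\sum_{i\in I_\pi}\alpha_i\beta_i^\top$ is standard Gaussian in $\mathbb R^{pq}$. Let $H_\pi$ be the event $\|\Sigma_\pi^{1/2}Y_\pi-M\|\le e^{-2n}$. The corresponding set of values of $Y_\pi$ lies in the unit ball and contains a cube of side $e^{-2n}/(n\sqrt s)$. Therefore

$$\Pr(H_\pi)\ge e^{-1/2}\Big(\frac{e^{-2n}}{n\sqrt{7s}}\Big)^{pq}\ge e^{-3n^3}.$$

The number $Z$ of regular $\pi$ for which $H_\pi$ holds thus has $\mathbb EZ\ge1$.

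For distinct regular $\pi,\pi'$, the cross-covariance of $Y_\pi$ and $Y_{\pi'}$ has operator norm at most $(2/s)\,n^3n^2\le\rho:=2n^{-3}$. Their joint covariance has eigenvalues in $[1-\rho,1+\rho]$. On the product of the unit balls, the ratio of their joint density to the product of the marginal densities is at most $(1-\rho)^{-pq}e^\rho\le2$. Hence $\mathbb EZ^2\le\mathbb EZ+2(\mathbb EZ)^2$, and $\Pr(Z>0)\ge1/3$.

Each batch succeeds with probability at least $1/6$. There are at least $w^{0.43}$ disjoint batches, and one success suffices. □

We now show that many prescribed neurons can be made to vanish without disturbing any other sign. We first work with fixed gates.

**Lemma 4.** *Fix a set $T\ni o$ with at most $m$ neurons in each layer. Fix diagonal $0/1$ matrices $B_1,\dots,B_L$ with $|2\operatorname{tr}B_l/w-1|\le1/(100L)$. For $V\sim\gamma$, define a matrix $G$, with one row per neuron, by its layer blocks:*

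$$(Gu)_1=u,\qquad (Gu)_{l+1}=V_{l+1}B_l(Gu)_l .$$

*Let $\zeta=G\mathbf 1$. With probability at least $1-e^{-\sqrt w}$, the rows $G_T$ are linearly independent, and some $u$ satisfies $(Gu)_T=0$ and $(Gu)_j\zeta_j>0$ for every neuron $j\notin T$.*

*Proof.* Put $r=\lfloor w^{0.9}\rfloor$ and $\tau=w^{-0.11}$.

**Restricted isometry.** Fix a unit vector $v=(v_1,\dots,v_{L+1})$. Then $G^\top v=p_1$, where

$$p_{L+1}=v_{L+1},\qquad p_l=v_l+B_lV_{l+1}^\top p_{l+1}.$$

Given $p_{l+1}$, the last term is Gaussian with covariance $(2/w)\|p_{l+1}\|^2B_l$. Except with probability $e^{-cw/L^2}$, its squared norm is $(1\pm\frac1{20L})\|p_{l+1}\|^2$, and its inner product with $v_l$ has absolute value at most $\|v_l\|\|p_{l+1}\|/(20L)$. In that case

$$\|p_l\|^2=\big(1\pm\tfrac1{10L}\big)\big(\|v_l\|^2+\|p_{l+1}\|^2\big).$$

Iterating gives $|\|G^\top v\|^2-1|\le0.11$.

Take a union bound over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2r$. These have at most $(9(wL+1))^{2r}$ points in total, and $r\log w=o(w/L^2)$. Passing from a net to its sphere at most doubles the deviation. So, except with probability $e^{-cw/L^2}$,

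$$\tfrac12\|v\|\le\|G^\top v\|\le2\|v\|\quad\text{for all $2r$-sparse }v.\tag{5}$$

In particular, the rows $G_T$ are independent.

**Few coordinates are small.** Given the earlier layers, the coordinates of $\zeta_{l+1}$ are independent $\mathcal N(0,s_l^2)$, where $s_l^2=2\|B_l\zeta_l\|^2/w$. Chi-square concentration gives $s_{l+1}^2/s_l^2=1\pm\frac1{20L}$ in every layer, so all $s_l\in[1/2,2]$. Chernoff and chi-square bounds then give, in each layer, at most $4\tau w$ coordinates with $|\zeta_j|\le\tau$, and squared norm at most $8m$ on $T$. These statements fail with total probability at most $e^{-cm}$. Almost surely no coordinate is zero. Consequently

$$S:=T\cup\{j:|\zeta_j|\le\tau\}\ \text{ has }|S|\le r,\qquad \|\zeta_T\|^2\le8m(L+1).$$

**Interpolation.** Let $v\in\ker G^\top$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $r$, the last possibly smaller, in decreasing order of $|v_j|$. By (5),

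$$\tfrac12\|v_S\|\le\|G^\top v_{S\cup S_1}\|\le2\sum_{i\ge2}\|v_{S_i}\|\le\frac{2\|v_{S^c}\|_1}{\sqrt r}.$$

Thus $v_{S^c}\mapsto\langle v_T,\zeta_T\rangle$ is a well-defined linear functional, with norm at most $4\|\zeta_T\|/\sqrt r$ with respect to $\ell_1$. By Hahn–Banach, it is represented by a vector $y$ supported on $S^c$ with

$$\|y\|_\infty\le4\|\zeta_T\|/\sqrt r=O(\sqrt L\,w^{-0.15})<\tau.$$

Extend $\zeta_T$ by zero. Then $y-\zeta_T$ is orthogonal to $\ker G^\top$, so $\zeta-\zeta_T+y=Gu$ for some $u$. This vector vanishes on $T$, equals $\zeta$ on $S\setminus T$, and has the signs of $\zeta$ on $S^c$. □

Combining the last two lemmas gives the central step.

**Lemma 5.** $\gamma(\mathcal G)\ge1-\exp(-w^{1/20})$.

*Proof.* It suffices to realize one fixed circuit $A$ on one fixed frame $N$ with error $e^{-n}/2$, with failure probability at most $e^{-cn^6}$. Indeed, there are at most $(wL+1)^n$ frames. On each, the circuits with entries in $[-n,n]$ have an entrywise $(e^{-n}/2)$-net of size at most $e^{2n^3}$. A union bound then gives (G2), and (G1) holds almost surely.

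Write $N_l$ for the part of $N$ in layer $l$. Whenever $N_{l+1}\ne\emptyset$ and $N$ has an earlier neuron, reserve a *pool* of $m$ neurons in layer $l$. This layer contains no member of $N$. Let $T$ be the union of $N$ and the pools.

**Decoupling gates from weights.** Draw $V\sim\gamma$. Independently draw fair bits $B_j$ for $j\notin T$, and set $B_j=0$ on $T$. The resulting diagonal matrices $B_l$ satisfy the trace condition of Lemma 4 except with probability $e^{-cw/L^2}$.

With $\zeta$ as in that lemma and $\operatorname{sign}0=1$, define

$$E_j=(2B_j-1)\operatorname{sign}\zeta_j\quad(j\notin T),\qquad E_j=1\quad(j\in T).$$

Given $V$ and the bits of earlier layers, $\zeta_l$ is determined, so the signs of layer $l$ outside $T$ are independent and uniform. Hence $E$ is independent of $V$. Writing $E_l$ for the diagonal sign matrices and $E_0=\mathrm{Id}$, the weights

$$W_l=E_lV_lE_{l-1}$$

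have law $\gamma$.

Take $u$ from Lemma 4, and solve $W_1x_0=E_1u$. By induction, $z_l(x_0)=E_l(Gu)_l$ and the gates at $x_0$ are $B_l$. Moreover, $N(x_0)=T$ and $\Gamma=G_TE_1$ is onto.

By Lemma 1(b), **any** choice of subsets $I_l$ of the pools is attained by an input with zero set $N$, gates $D_l=B_l+D_{I_l}$, and $\Gamma W_1$ onto. Here $I_l=\emptyset$ in layers without a pool. All these gates have trace at least $w/3$. The signs $E$ cancel in the local circuit, so we may compute it with $V$ in place of $W$. It remains to choose the sets $I_l$, which we do conditionally on $B$.

**Propagating signals.** Let $F_l$ have one column for each $i\in N$ with $\ell(i)\le l$. The column is $\mathbf e_i$ if $\ell(i)=l$, and is otherwise the corresponding column of $D_lV_lF_{l-1}$. The entries of the local circuit into $N_{l+1}$ are the rows $N_{l+1}$ of $V_{l+1}F_l$. They do not depend on later gates.

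We proceed forward. At stage $l$ we reveal the rows of $V_l$ outside $N_l$ and the rows $N_{l+1}$ of $V_{l+1}$, and then choose $I_l$. Each stage uses fresh rows. We maintain that $F_l$, once it has columns, has all singular values in $[2^{-l},2^l]$.

Write $F_{l-1}=UH$, where $U$ has $q\le n$ orthonormal columns and $H$ is square. Outside the rows $N_l$, the matrix $X=V_lU$ has independent $\mathcal N(0,2/w)$ entries. By the standard Gaussian singular value bounds, except with probability $e^{-cw}$, this part of $X$ has operator norm at most $2$, and $B_lX$ has least singular value at least $1/2$. Then $D_lX$ has singular values in $[1/2,2]$ for every choice of $I_l$. The new columns $\mathbf e_i$ are orthogonal to the old ones, because $D_l$ vanishes on $N_l$. This maintains the bound.

**Choosing the switches.** Put $\kappa=(wn^22^L)^{-1}$ and $\Lambda_{jj}=\kappa^{\ell(j)}$. Suppose layer $l$ has a pool. Let $Y$ be the rows $N_{l+1}$ of $V_{l+1}$, and set

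$$\alpha_i=\sqrt{w/2}\,Y\mathbf e_i,\qquad \beta_i=\sqrt{w/2}\,X^\top\mathbf e_i.$$

Given the earlier stages, these are independent standard Gaussian vectors. The block of the local circuit into $N_{l+1}$ is

$$YD_lXH=\frac2w\Big(M_0+\sum_{i\in I_l}\alpha_i\beta_i^\top\Big)H,\qquad M_0=\sum_{i:\,(B_l)_{ii}=1}\alpha_i\beta_i^\top.$$

By Bernstein's inequality, all entries of $M_0$ have absolute value at most $n^3\sqrt w$, except with probability $e^{-cn^6}$. Then $\|M_0\|\le n^4\sqrt w$.

Let $C^*$ be the corresponding block of $\Lambda A\Lambda^{-1}$. Since $\|C^*\|\le n^2\kappa$, we have $\|(w/2)C^*H^{-1}\|\le1$. The target

$$M=(w/2)C^*H^{-1}-M_0$$

is independent of the pairs in the pool. Lemma 3 therefore supplies $I_l$ for which the block is within $2^Le^{-2n}$ of $C^*$.

After all stages, each entry of $\Lambda^{-1}C\Lambda-A$ has absolute value at most $\kappa^{-L}2^Le^{-2n}$. This is at most $e^{-n}/2$, since $L^2+L\log w=o(n)$. The failure probabilities sum to at most $e^{-cn^6}$. □

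The rest of the argument is deterministic. We first describe the circuit to be realized. Put

$$P=\lfloor(L-2)/4\rfloor,\qquad b=\lfloor\tfrac13\log_2n\rfloor,\qquad R=bP.$$

Then $P\ge L/9$, $R\ge cL\log w$, and $2^{-R-1}>e^{-n/2}$.

Let $Z_p(v)=\operatorname{dist}(2^pv,2\mathbb Z)$. These sawtooth functions satisfy $Z_p\circ Z_{p'}=Z_{p+p'}$. On $[0,1]$,

$$Z_p(v)=\sum_{0\le u<2^p}c_{p,u}\,\sigma(v-u2^{-p}),\qquad c_{p,0}=2^p,\quad c_{p,u}=(-1)^u2^{p+1}\ \ (u\ge1).$$

A **reader** has the following neurons:

- $2^{b+1}$ *memory neurons* in each of the layers $1,3,\dots,2P-1$;
- for each $t=1,\dots,P$, neurons $(t,p,u)$ in layer $2P+2t-1$, where $0\le p\le b$ and $0\le u<2^p$;
- the output $o$.

Its circuit $A$ is defined by $y_i=a_i$ on memory neurons, and

$$\begin{aligned}
S_0&=\sum_{i\text{ memory}}\sigma(y_i), & y_{t,p,u}&=a_{t,p,u}+S_{t-1},\\
S_t&=\sum_{p,u}c_{p,u}\,\sigma(y_{t,p,u}), & y_o&=a_o+S_P.
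\end{aligned}$$

There are $n_1=2^{b+1}P$ memory neurons, and $n_0\le2n_1\le n^{2/3}$ neurons in total. They form a frame, and the entries of $A$ lie in $[-n,n]$.

**Lemma 6.** *(a) For each memory neuron $i$ and each $0\le r<R$, there is a drive $a^{i,r}$ with entries in $[-1,1]$ such that*

$$g_A(a^{i,r}+v)=Z_r(v_i)-\tfrac12$$

*for every $v$ supported on the memory neurons with entries in $[0,1]$.*

*(b) As $v$ ranges over $[0,1]$, the vector $(Z_r(v)-\frac12)_{0\le r<R}$ attains every sign pattern with all absolute values at least $2^{-R-1}$.*

*Proof.* (a) Write $r=p_1+\dots+p_P$ with $0\le p_t\le b$. Give drive $0$ to $i$, drive $-u2^{-p_t}$ to $(t,p_t,u)$, drive $-1/2$ to $o$, and drive $-1$ to all other neurons. Then $S_0=v_i$ and $S_t=Z_{p_t}(S_{t-1})$.

(b) Put $u_R=1/2$ and work backward. Set $u_r=u_{r+1}/2$ if sign $r$ should be negative, and $u_r=1-u_{r+1}/2$ otherwise. Then $Z_r(u_0)=u_r$. Each $u_{r+1}$ is a multiple of $2^{-R}$ in $(0,1)$, so $|u_r-\frac12|=(1-u_{r+1})/2\ge2^{-R-1}$. □

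Fix $\theta_1\in\mathcal G$. Call an input a **site** if it realizes a reader with error $3e^{-n}$. Write $\Delta(s)=\sum_{k=2}^Ks_k\Delta_k$. The next lemma gives $R$ shattered inputs for each memory neuron that the coefficients control.

**Lemma 7.** *Let $x_1,\dots,x_J$ be sites with scalings $\Lambda_t$, and let $I_t$ be a set of memory neurons at $x_t$. Suppose that for all $v^t\in[0,1]^{I_t}$, extended by zero, some $s\in\mathbb R^{K-1}$ satisfies*

$$\Psi_{x_t}(\Delta(s))=\Lambda_tv^t\qquad\text{for all }t.$$

*Then, for every $\varepsilon>0$, the snapshots $\theta_1$ and $\theta_1+\varepsilon\Delta_k$ have $v_e\ge R\sum_t|I_t|$.*

*Proof.* Consider the triples $(t,i,r)$ with $i\in I_t$ and $0\le r<R$. For each labeling $\omega$ of them, encode the labels in numbers $v_i^t$ by Lemma 6(b), and take the corresponding vector $s^\omega$. Choose one $s^*$ such that all vectors $s^*+s^\omega$ are nonnegative. Using the matrix $\Gamma$ at $x_t$, solve

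$$\Gamma W_1\xi_{t,i,r}=\Lambda_ta^{i,r}-\Psi_{x_t}(\Delta(s^*)).$$

These vectors do not depend on $\omega$. By Lemma 1(a), equation (2), and Lemmas 2 and 6(a),

$$\lim_{\delta\downarrow0}\frac{f\big(x_t+\delta\xi_{t,i,r},\ \theta_1+\delta\Delta(s^*+s^\omega)\big)}{\delta\,(\Lambda_t)_{oo}}$$

is within $e^{-n/2}$ of $Z_r(v_i^t)-\frac12$. It therefore has the sign prescribed by $\omega$.

There are finitely many triples and labelings, so one small $\delta$ gives all the required signs. Taking also $\delta\sum_k(s_k^*+s_k^\omega)\le\varepsilon$ for every $\omega$ puts all these weights in the hull. □

For large $K$ we need many sites with independent drives. Readers can use disjoint hidden neurons, but they all share the output. We handle this with one extra neuron per reader.

**Lemma 8.** *There are $J_*=\lfloor w/2^{b+1}\rfloor\lceil w/4\rceil$ sites such that $\Delta\mapsto(\Psi_{x_t}(\Delta))_{t\le J_*}$ is onto $\mathbb R^{n_0J_*}$.*

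*Proof.* Choose $\lfloor w/2^{b+1}\rfloor$ readers, indexed by $p$, with disjoint hidden neurons. Give reader $p$ its own extra neuron $j_p$ in layer $\lambda=4P+1\le L-1$, with no incoming weights and weight $1$ into $o$. The enlarged set is still a frame. By (G2), some input realizes the enlarged circuit with error $\eta=e^{-n}$. At this input $C_{oj_p}\ne0$.

**Separating the outputs.** By Lemma 1(b), we can make $j_p$ negative or positive while all other neurons keep their signs or stay zero. Record the choice as $\omega_p=0$ or $1$. On the reader, the only change in the local circuit is

$$C_{oi}\ \longmapsto\ C_{oi}+\omega_pC_{oj_p}C_{j_pi}.$$

The rescaled error is at most $\eta+(1+\eta)\eta\le3\eta$, so either choice gives a site.

At this site, let $\chi^p=W_{L+1}D_L\cdots W_{\lambda+1}D_\lambda$. Coordinate $j_p$ of this row vector is $\omega_pC_{oj_p}$, and its other coordinates do not depend on $\omega_p$. Choose $\omega_1,\omega_2,\dots$ successively so that every leading principal minor of $(\chi^p_{j_{p'}})_{p,p'}$ is nonzero. This is possible because the $p$-th minor is affine in $\omega_p$, with slope $C_{oj_p}$ times the preceding minor. The vectors $\chi^p$ are now linearly independent.

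**Multiplying the sites.** Let $x$ be the site of reader $p$. Since $\Gamma W_1x=z_N(x)=0$, it lies in $\ker(\Gamma W_1)$. By (4), all nearby points of this subspace have the same signs and zeros as $x$. They are therefore sites with the same $\chi^p$.

On these points, $h_L$ is the linear map $D_LW_L\cdots D_1W_1$. By (G1), its restriction to the subspace has rank at least $w/3-n\ge w/4$. Choose $\lceil w/4\rceil$ such sites $x_{p,t}$ whose vectors $h_L(x_{p,t})$ are independent. For every $0\le l\le L$, the vectors $h_l(x_{p,t})$ are then independent as $t$ varies, because one linear map sends them to the vectors $h_L(x_{p,t})$.

**Independence.** Suppose

$$\sum_{p,t,j}\alpha_{p,t,j}\,\Psi_{x_{p,t}}(\Delta)_j=0\qquad\text{for all }\Delta.$$

First take $\Delta$ supported on layer $\lambda$. All hidden reader neurons precede this layer, so (3) gives

$$\sum_p\chi^p\,\Delta^{(\lambda)}\sum_t\alpha_{p,t,o}\,h_{\lambda-1}(x_{p,t})=0\qquad\text{for all }\Delta^{(\lambda)}.$$

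The two independence properties force every $\alpha_{p,t,o}$ to vanish.

If a nonzero coefficient remains, take a deepest neuron $j$ that has one. It belongs to a single reader $p$. Take $\Delta$ supported on the weights into $j$. This affects no other neuron in the same or an earlier layer, so

$$\sum_t\alpha_{p,t,j}\,h_{\ell(j)-1}(x_{p,t})=0,$$

a contradiction. The $n_0J_*$ functionals are therefore independent. □

### B.3 Proof of Theorem 1

Lemma 5 gives the bound on $\gamma(\mathcal G)$.

**Upper bound.** We use the following form of Warren's bound (Bartlett et al., 2019, Lemma 17). Any $q\ge K$ polynomials of degree at most $l$ in $K$ variables have at most $2(2eql/K)^K$ positivity patterns.

Suppose $\nu\ge K$ inputs are shattered. Once their gates before layer $l$ are fixed, their pre-activations in layer $l$ are polynomials of degree at most $l$ in the averaging coefficients. Multiplying over layers gives

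$$2^\nu\le\prod_{l=1}^{L+1}2\Big(\frac{2e\nu wl}{K}\Big)^K\le\Big(\frac{4e\nu w(L+1)}K\Big)^{K(L+1)}.$$

Thus $u=\nu/(K(L+1))$ satisfies $2^u\le4euw(L+1)^2$. Hence $u=O(\log w)$, which proves (a).

**Lower bound for $K\le n$.** Take a site $x$ with frame $N$ and scaling $\Lambda$. For $\xi\in\ker W_1$, the input $x+\xi$ has the same pre-activations, so it is also a site. By (3),

$$\Psi_{x+\xi}(\Delta_k)=\Psi_x(\Delta_k)+\Gamma\Delta_k^{(1)}\xi.$$

The matrix $\Gamma$ is onto, and $\dim\ker W_1\ge w\ge n_0(K-1)$. Therefore the map

$$\ker W_1\to(\mathbb R^N)^{K-1},\qquad \xi\mapsto(\Gamma\Delta_k^{(1)}\xi)_{k=2}^K\tag{6}$$

is onto for some choice of directions, and hence for almost every choice.

Fix a memory neuron $i$. For each $t=2,\dots,K$, choose $x_t\in x+\ker W_1$ with

$$\Psi_{x_t}(\Delta_k)=\mathbf 1[k=t]\,\Lambda\mathbf e_i.$$

Lemma 7 with $I_t=\{i\}$ gives $v_e\ge(K-1)R$.

**Lower bound for $K>n$.** Keep $J=\min\{J_*,\lfloor(K-1)/n_0\rfloor\}$ of the sites from Lemma 8. Since $n_0J\le K-1$, the map $s\mapsto(\Psi_{x_t}(\Delta(s)))_{t\le J}$ is onto for some choice of directions, and hence for almost every choice. Apply Lemma 7 with all memory neurons:

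$$v_e\ge Jn_1R\ge R\min\Big\{\frac{w^2P}8,\ \frac{K-1}4\Big\}.$$

In both cases the exceptional set of directions does not depend on $\varepsilon$. The bounds $P\ge L/9$ and $R\ge cL\log w$ give (b). □

### B.4 Proof of Theorem 2

Choose three memory neurons $i_1,i_2,i_3$, and modify the reader by setting

$$S_0=\sigma(y_{i_1})-2\sigma(y_{i_2})+\sigma(y_{i_3}).$$

Call this circuit $\tilde A$. Let $a^r$ be the drive $a^{i_1,r}$ with its entries on these neurons replaced by $0,-1,-2$. Put $\mathbf v=\mathbf e_{i_1}+\mathbf e_{i_2}+\mathbf e_{i_3}$. As in Lemma 6(a),

$$g_{\tilde A}(a^r+u\mathbf v)=Z_r(H(u))-\tfrac12,\qquad H(u)=\sigma(u)-2\sigma(u-1)+\sigma(u-2).$$

Here $H(u)=u$ on $[0,1]$, and $H(u)=0$ for $u\ge2$.

By (G2), some input $x$ realizes $\tilde A$, with scaling $\Lambda$. Since $K\le n$, the map (6) is onto for almost every choice of directions. Choose $x_t\in x+\ker W_1$ and $\xi_r$ such that

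$$\Psi_{x_t}(\Delta_k)=\mathbf 1[k=t]\,\Lambda\mathbf v,\qquad \Gamma W_1\xi_r=\Lambda a^r\qquad(2\le t\le K,\ 0\le r<R).$$

Set $\delta=\varepsilon/K$, and consider the $(K-1)R$ inputs $x_t+\delta\xi_r$. For fixed $s\in[0,K]^{K-1}$, Lemmas 1(a) and 2 and equation (2) show that

$$\lim_{\delta\downarrow0}\frac{f(x_t+\delta\xi_r,\ \theta_1+\delta\Delta(s))}{\delta\Lambda_{oo}}$$

is within $e^{-n/2}$ of $Z_r(H(s_t))-\frac12$.

Every $s\in[0,1]^{K-1}$ gives weights in the hull. By Lemma 6(b), finitely many such vectors realize all labelings in the limit. The snapshots themselves correspond to $s=0$ and $s=K\mathbf e_k$. For these vectors every $H(s_t)$ is zero, so every limit is negative.

Only finitely many strict inequalities are involved, so they all hold for sufficiently small $\varepsilon$. Finally, $(K-1)R\ge c_1KL\log w$. □
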